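# Off-the-grid Recovery of Linearly Many Time and Frequency Shifts with Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $R$ antennas records $L$ samples each of a superposition of $s$ delayed and Doppler-shifted copies of a Gaussian waveform. Safari, Daei and Haddadi showed that atomic norm minimization recovers separated continuous shifts when $L\gtrsim s\log^2L\,(1+R^{-1}\log L)$. We prove that $L\gtrsim s(1+R^{-1}\log L)$ suffices, for the same program, waveform, separation and amplitude model. Thus about $\log L$ antennas recover a number of shifts proportional to $L$, on any prescribed separated support, and this order is optimal. In this regime the interpolation matrix used in earlier proofs need not be well conditioned. We replace its conditioning by a new bound on the singular values of all operators in a structured set that nearly annihilate a Gaussian vector.

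## 1 Introduction

Super-resolution methods estimate continuous parameters more finely than the bandwidth and duration of an experiment suggest. In radar and in mobile communications these parameters are the delays and Doppler shifts of a few reflectors. When a known waveform $x(t)$ is transmitted, the $m$th element of a receiving array observes
$$y_m(t)=\sum_{j=1}^s b_{jm}\,x(t-\bar\tau_j)e^{2\pi i\bar\nu_jt},\qquad m=1,\dots,R .$$
Sampling gives multiple measurement vectors (MMVs) of length $L$. They share the shifts but have different attenuations.

We ask how many shifts convex programming can recover from these data. The known guarantees lose logarithmic factors however large the array is. We show that the loss disappears once $R$ is of order $\log L$.

### 1.1 Related Works and Key Differences

Candès and Fernandez-Granda [3] proved exact convex recovery of separated spikes from low-pass data, and Tang et al. [4] treated randomly subsampled data. We use the deterministic interpolating polynomial of [3].

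Heckel et al. [2] introduced the present model for $R=1$, with the condition $L\gtrsim s\log^3L$. Kamjoo et al. [5] questioned a concentration step in that proof and gave another argument for the same bound. We use only deterministic facts from [2].

The closest work is that of Safari et al. [1]. For polynomially small failure probability it requires
$$L\gtrsim s\log^2L\,\bigl(1+R^{-1}\log L\bigr).\tag{1}$$
This is the best published bound for this model that we know of. The last factor goes back to the average-case analyses of Eldar and Rauhut [7] and Yang et al. [6]. The bound in [6], for subsampled one-dimensional Fourier data, also keeps a factor $\log s$ as $R\to\infty$.

For shifts on the natural grid, Pfander and Rauhut [8] recover a fixed signal when $L\gtrsim s\log L$, and Krahmer et al. [9] obtain uniform recovery with further logarithms. Chen et al. [10] recently reached linear sparsity for subsampled unitary matrices with random supports. Our supports are deterministic and continuous, and our measurements are dependent.

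Our proof adapts several older ideas:

- inexact dual certificates [11];
- comparison of entropy with small-ball probability [12];
- tangent spaces to low-rank matrices inside a matrix space [13];
- fixed-point weights in the spirit of Lewis [14];
- Gaussian shifts, as in PAC-Bayesian arguments [15];
- Connes' random spectral threshold [16];
- constraint counting in Gabor moment expansions [8].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $^*$ is the adjoint. The space $\mathbb M=\mathbb C^{L\times L}$ has inner product $\langle A,B\rangle=\operatorname{tr}A^*B$. On $[0,1]^2$ and $\mathbb Z_L^2$, $|\cdot|$ is the wrap-around maximum distance. Unnumbered constants $c,C$ may change from line to line.

A positive semidefinite operator $J=\sum_iA_i\langle A_i,\cdot\rangle$ on a matrix space is **$\rho$-balanced** if
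$$\sum_iA_iA_i^*\preceq\rho I\quad\text{and}\quad\sum_iA_i^*A_i\preceq\rho I .$$
Both sums depend linearly and monotonically on $J$. On $\mathbb M$, such a $J$ has $\operatorname{tr}J\le\rho L$. A subspace is $\rho$-balanced if its orthogonal projector is.

## 2 System Model and Recovery via Convex Optimization

We use the sampled model of [1, 2]. Let $L=2N+1$, let indices run from $-N$ to $N$, and extend the samples $x_l$ periodically. For $r=(\tau,\nu)\in[0,1]^2$ put
$$a(r)_{(k,l)}=D_N(\tfrac lL-\tau)D_N(\tfrac kL-\nu),\qquad G_{p,(k,l)}=x_{p-l}e^{2\pi ikp/L},$$
where $D_N(t)=L^{-1}\sum_{|k|\le N}e^{2\pi ikt}$. The data are
$$Y=GX,\qquad X=\sum_{j=1}^sc_j\,a(r_j)\varphi_j^*,\qquad c_j>0,\quad\varphi_j\in\mathbb C^R,\quad\|\varphi_j\|=1 .$$
With $\|Z\|_{\mathcal A}=\min\{\sum_k\|b_k\|:Z=\sum_ka(t_k)b_k^*\}$, the recovery program is
$$\min_Z\|Z\|_{\mathcal A}\quad\text{subject to}\quad GZ=Y.\tag{2}$$

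It is useful to regard atoms as operators. Let $F$ be the unitary DFT matrix and set
$$U(r)=L^{-1/2}\operatorname{diag}(e^{2\pi ip\nu})\,F^*\operatorname{diag}(e^{-2\pi ik\tau})\,F .$$
The matrices $U(u/L)$, $u\in\mathbb Z_L^2$, form an orthonormal basis of $\mathbb M$, in which $U(r)$ has coordinate vector $a(r)$. We identify $\mathbb C^{L^2}$ with $\mathbb M$ through this basis. Then
$$GM=Mg,\qquad g=\sqrt L\,x .$$

## 3 Main Result

As in the proof in [1], we take $N$ even. For odd $N$ our argument applies with the kernel of degree $N-1$ and separation $2.38/(N-1)$.

**Theorem 1.** *For every $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. Let the $x_l$ be i.i.d. $\mathcal N(0,1/L)$. Let the $\varphi_j$ be uniform on the real or complex unit sphere, independent of each other and of $x$. Fix shifts with*
$$|r_j-r_{j'}|\ge2.38/N\qquad(j\ne j').\tag{3}$$
*If*
$$L\ge C_\alpha\,s\Bigl(1+\frac{\log L}{R}\Bigr),\tag{4}$$
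*then, with probability at least $1-L^{-\alpha}$, $X$ is the unique solution of (2).*

*Proof.* See Appendix 5.4.

**Remark (Comparison and optimality).** Condition (4) removes the factor $\log^2L$ from (1) for every $R$. For $R\ge\log L$ it allows $s=\lfloor L/(2C_\alpha)\rfloor$. No larger order is possible. Indeed, (7) below gives $\|X\|_{\mathcal A}=\sum c_j$, so optimality of $X$ requires a dual variable $\Lambda$ with $\Lambda^*Ga(r_j)=\varphi_j$ for all $j$. If $s>L$, this places the vector of first coordinates of the $\varphi_j$ in a proper subspace determined by $x$. For $R\ge2$ that event has probability zero.

**Remark (Why conditioning cannot give this).** Let $s$ divide $L$ and take $r_j=(0,j/s)$. The Gram matrix of the vectors $Ga(r_j)$ has $s$ independent eigenvalues with law $(s/L)\chi^2_{L/s}$. It is close to the identity only if $L\gtrsim s\log s$. For fixed $L/s$, its least eigenvalue decays as a power of $L$.

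**Remark (Scope).** We do not claim that the term $R^{-1}\log L$ is necessary when $R\ll\log L$, and we do not treat superpolynomially small failure probabilities. The constant $C_\alpha$ is large. Like the theorem of [1], ours concerns (2) itself rather than a semidefinite relaxation.

To state the optimality criterion, let
$$K(t)=\Bigl(\frac{\sin((N/2+1)\pi t)}{(N/2+1)\sin\pi t}\Bigr)^4=\sum_{|k|\le N}\hat K_ke^{2\pi ikt},\qquad\kappa^2=|K''(0)|.$$
Let $T:\mathbb C^{3s}\to\mathbb M$ have as its columns $T_i$ the matrices $U(r_j)$, followed by $\kappa^{-1}\partial_\tau U(r_j)$ and $\kappa^{-1}\partial_\nu U(r_j)$. Define
$$\Gamma M=\operatorname{diag}(L\hat K)\,M\,F^*\operatorname{diag}(L\hat K)F,\qquad\bar D=T^*\Gamma T,\qquad P=T\bar D^{-1}T^*\Gamma .$$
Thus $P$ is an oblique projector onto $\mathcal V=\operatorname{ran}T$. Let $E:\mathbb C^s\to\mathbb M$ consist of the first $s$ columns of $\Gamma T\bar D^{-1}$. Let $\Omega$ be the grid of spacing $1/(10L)$ on the torus, and put $Q_z=(I-P)U(z)$ for $z\in\Omega$. Finally, let $\Phi$ have rows $\varphi_j^*$ and columns $\phi_1,\dots,\phi_R$.

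**Proposition 1.** *There is an absolute $c_0>0$ such that the following holds under (3) with $N\ge512$. Suppose that $G$ is injective on $\mathcal V$, and that*
$$\Bigl|\sum_m\langle E\phi_m,M_m\rangle\Bigr|\le c_0\sum_{z\in\Omega}\|d_z\|\tag{5}$$
*whenever $M_m\in\mathbb M$ and $d_z\in\mathbb C^R$ satisfy $M_mg=0$ and $(I-P)M_m=\sum_zd_{zm}Q_z$. Then $X$ is the unique solution of (2).*

The next proposition replaces the conditioning of the interpolation matrix. It concerns an arbitrary projector and uses no time-frequency structure.

**Proposition 2.** *Given $0<\beta\le1/4$ and $\alpha,C_0\ge1$, there are $\rho_0,C>0$ with the following property. Let $P\neq0$ be a projector on $\mathbb M$ with $\|P\|\le C_0$, such that $\mathcal V=\operatorname{ran}P$ and $\operatorname{ran}P^*$ are $\rho$-balanced for some $\rho\le\rho_0$. Let $\mathcal K$ be the absolutely convex hull of at most $L^3$ matrices $Q_i\in\ker P$ with $\|Q_i\|\le1/\log L$. Let $g\sim\mathcal N(0,I_L)$. With probability at least $1-L^{-\alpha}$:*

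*(a) every $M\in\mathcal V+\mathcal K$ with $\|Mg\|\le1$ satisfies $\sigma_k(M)\le Ck^{-1/2}(L/k)^\beta$ for all $k$;*

*(b) for all $k\le\dim\mathcal V$, the $k$th smallest singular value of $M\mapsto Mg$ on $\mathcal V$ is at least $C^{-1}(k/(\rho L))^\beta$.*

## 4 Conclusion

Atomic norm minimization recovers $s$ separated time-frequency shifts from $O(s(1+R^{-1}\log L))$ samples per antenna. A logarithmic number of antennas therefore gives the optimal linear order. Practical constants and non-Gaussian waveforms are left open.

## 5 Appendix

### 5.1 Standard tools

The Gaussian width of a set is $\mathbb E\sup_y\langle\xi,y\rangle$, with $\xi$ standard Gaussian. We use Gaussian concentration, the Sudakov–Fernique comparison [17], and the following facts.

**(T1)** (Sudakov [17].) If a centered Gaussian process has expected supremum $w$ on a set, that set splits into at most $\exp(Cw^2/r^2)$ parts of $L^2$-diameter at most $r$.

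**(T2)** (Noncommutative Khintchine [18].) A centered Gaussian matrix $Y$ satisfies, for integers $p\ge1$,
$$\mathbb E\|Y\|_{2p}^{2p}\le(2p)^p\bigl[\operatorname{tr}(\mathbb EYY^*)^p+\operatorname{tr}(\mathbb EY^*Y)^p\bigr].$$
If $Y=\sum\xi_iA_i$ is real symmetric and $\mathbb EY^2\preceq\rho I$, then also $\mathbb EY^{2p}\preceq(2p\rho)^pI$. Indeed, each Wick pairing is a composition of $2p$ maps of the form $v\mapsto\sum_iA_iv\otimes e_i$ or its adjoint, each of norm at most $\sqrt\rho$.

**(T3)** (Rotfel'd and Horn [19].) If $f$ is concave and nondecreasing with $f(0)=0$, then $B\mapsto\sum_if(\sigma_i(B))$ is subadditive. Also $\sum_i\log(1+\sigma_i(AB))\le\sum_i\log(1+\sigma_i(A)\sigma_i(B))$.

**(T4)** (Hypercontractivity [17].) A polynomial $f$ of degree $d$ in Gaussian variables has $\|f\|_{L^p}\le p^{d/2}\|f\|_{L^2}$ for $p\ge2$.

### 5.2 Interpolation estimates and proof of Proposition 1

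We have $0\le\hat K_k\le C/L$, $\kappa\asymp L$, and
$$\langle U(r),\Gamma U(r')\rangle=K(\tau-\tau')K(\nu-\nu').$$
Hence $\bar D$ is the interpolation matrix of [2], conjugated by a diagonal sign matrix. By [2, Proposition 8.2],
$$\|I-\bar D\|\le0.19808 .\tag{6}$$
Put $\ell(r)=\bar D^{-1}T^*\Gamma U(r)\in\mathbb R^{3s}$. Then $PU(r)=\sum_i\ell_i(r)T_i$ and $E^*U(r)=(\ell_j(r))_{j\le s}$.

For signs $v_j$, the function $\sum_{j\le s}v_j\ell_j$ is the polynomial of [3, Appendix C], with value $v_j$ and zero gradient at $r_j$. The estimates there give a definite Hessian of order $N^2$ within $0.2447/N$ of the support, and a bound by a constant less than one elsewhere (see also [2, Section 8]). Its modulus is therefore at most $1-c\,\omega(r)$, where $\omega(r)=\min\{1,N^2\min_j|r-r_j|^2\}$. Maximizing over the signs gives
$$\sum_{j\le s}|\ell_j(r)|\le1-c\,\omega(r).\tag{7}$$

**Lemma 1.** *The operators $T,P,E$ and $\sum_zQ_z\langle Q_z,\cdot\rangle$ have norm at most $C$. The ranges of $P$ and $P^*$ are $Cs/L$-balanced. Also $\sum_i|\ell_i(r)|\le C$ and $|\ell_j(r)|\le C(1+L|r-r_j|)^{-2}$. Each $A\in\{T_i\}\cup\{Q_z\}$ has $\|A\|\le CL^{-1/2}$, and for some $u_A\in\mathbb Z_L^2$ its coordinates satisfy*
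$$\sum_u|A(u)|\le C\log^2L,\qquad\sum_u|A(u)|^2(1+|u-u_A|)^{1/2}\le C.\tag{8}$$

*Proof.* The large sieve inequality for separated points and Bernstein's inequality give $\|T\|\le C$. By (6), both $T$ and $\Gamma T$ are bounded below, and $P,E$ are bounded. The columns of $T$ and $\Gamma T$ are matrices of norm at most $CL^{-1/2}$, which gives the balance. Moreover $\sum_zU(z)\langle U(z),\cdot\rangle=100I$.

Let $r_i$ be the point attached to $T_i$, and let $\Theta=\operatorname{diag}(1+L|r-r_i|)$. We have $|K^{(l)}(t)|\le CL^l(1+L|t|)^{-4}$ for $l\le2$. With (3), this gives $\|\Theta^2\bar D\ell(r)\|\le C$. Schur's test also bounds the commutators $D'=[\Theta,\bar D]$ and $D''=[\Theta,D']$. The identities
$$\bar D\Theta=\Theta\bar D-D',\qquad\bar D\Theta^2=\Theta^2\bar D-2D'\Theta-D''$$
now bound $\|\ell\|$, $\|\Theta\ell\|$ and $\|\Theta^2\ell\|$ in turn. Since $\sum_i\Theta_{ii}^{-3}\le C$, it follows that $\sum_i|\ell_i|\Theta_{ii}^{1/2}\le C$.

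The coordinates of $U(r)$ and $\kappa^{-1}\partial U(r)$ are at most $C(1+|u_1-L\tau|)^{-1}(1+|u_2-L\nu|)^{-1}$. This proves (8) for these matrices. The claims for $Q_z=U(z)-\sum_i\ell_i(z)T_i$ follow by the triangle inequality. ∎

*Proof of Proposition 1.* For a linear functional $f$, the trigonometric polynomial $r\mapsto f((I-P)U(r))$ has degree at most $N$ in each variable and vanishes with its gradient at every $r_j$. Bernstein's inequality bounds its supremum by twice its maximum on $\Omega$. Taylor's formula then bounds it by $C\omega(r)\max_z|f(Q_z)|$. By duality, $(I-P)U(r)$ is a combination of the $Q_z$ whose coefficients have absolute sum at most $C\omega(r)$.

Let $Z=\sum_ka(t_k)b_k^*$ be feasible with $\sum\|b_k\|\le\sum c_j$, and put $\delta=\sum_k\omega(t_k)\|b_k\|$. The columns $M_m$ of $Z-X$ satisfy the conditions of (5) with $\sum_z\|d_z\|\le C\delta$. By (7),
$$\operatorname{Re}\sum_m\langle E\phi_m,M_m\rangle=\operatorname{Re}\sum_{k,j}\ell_j(t_k)\,b_k^*\varphi_j-\sum_jc_j\le-c\delta .$$
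For small $c_0$, (5) forces $\delta=0$. Then $M_m\in\mathcal V$, and injectivity gives $Z=X$. ∎

### 5.3 Proof of Proposition 2

Symbols introduced here are local to this subsection. Replace $M$ by $\left(\begin{smallmatrix}\operatorname{Re}M&0\\ \operatorname{Im}M&0\end{smallmatrix}\right)$, pad $g$ with independent Gaussians, and extend $P$ by zero on the orthogonal complement. After changing constants, we may work with real $n\times n$ matrices, where $n=2L$. We may also take $\mathcal K$ to be the symmetric convex hull of at most $n^3$ matrices of norm at most $1/\log n$. Note that $n\ge1/\rho_0$.

Put $\gamma=\beta/2$ and, for a large constant $C_1$,
$$\theta_m=C_1m^{-1/2}(n/m)^\gamma,\qquad\bar\sigma_k=100\,\theta_k(n/k)^\gamma,$$
$$\mathcal N=\{M\in\mathcal V+\mathcal K:\ \|Mg\|\le1,\ \sigma_k(M)\le\bar\sigma_k\text{ for all }k\}.$$
A matrix violating these singular value bounds can be scaled down until it belongs to $\mathcal N$. So for (a) it suffices to show that no $M\in\mathcal N$ attains $\sigma_k(M)=\bar\sigma_k$ for any $k$.

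Write $\hat M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ and
$$V(B)=\sum_i\log(1+\sigma_i),\qquad\operatorname{rk}(B)=\sum_i\min(1,\sigma_i),\qquad\operatorname{tl}_\theta(B)=\sum_{\sigma_i\le\theta}\sigma_i,$$
where $\sigma_i=\sigma_i(B)$. For an absolute $c_2\in(0,1)$, we prove the following statement by downward induction on $m$.

**H($m$).** *For every fixed orthogonal projector $\Pi$ on $\mathbb R^{2n}$ of rank at most $m$,*
$$\mathbb P\{\exists M\in\mathcal N:\ V(\Pi\hat M/\theta_m)>m\}\le e^{-c_2m}.$$

For $m\ge100n$ it holds surely, because
$$V(\hat M/\theta_m)\le2\sum_{k\le n}\log(101m/k)\le m.\tag{9}$$
The induction runs down to a constant $m_0$. The constants $C_1$ and $\rho_0$ are chosen last.

#### 5.3.1 An entropy bound

Let $q=2^{24}$, and let $t$ range over $1,2,4,8,\dots$. For an integer $\mu\ge1$, let $I_t=I_t^\mu$ project onto the coordinates with index in $(\mu q^t,\mu q^{2t}]$. Define the subadditive functional
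$$\Psi_\mu(B)=V(B)+\sum_tt\operatorname{rk}(I_tB/\sqrt t).$$

**Lemma 2.** *Given $\epsilon>0$ and $A\ge1$, the following holds for all sufficiently small $\rho$. Let $Y$ be a symmetric centered Gaussian matrix with $\mathbb EY^2\preceq\rho I$. Let $\mathcal C$ be a set on which $\Psi_\mu\le A\mu$ and*
$$\|B-B'\|_F\le\|\langle Y,B-B'\rangle\|_{L^2}+\sqrt\mu.\tag{10}$$
*Then $\mathcal C$ splits into at most $e^{\epsilon\mu}$ cells, each with Frobenius diameter at most $2\sqrt\mu$ and with $\mathbb E\sup_B\langle Y,B\rangle\le\epsilon\mu$.*

*Proof.* Let $\Pi,\Pi'$ project onto the left and right singular vectors of $B'$ with singular value above $\theta$. Put $r=\|B-B'\|_F$. We claim that for every matrix $H$,
$$\langle H,B-B'\rangle\le r\bigl(\|\Pi H\|_F+\|H\Pi'\|_F\bigr)+\|H\|\bigl(\operatorname{tl}_\theta B+3\operatorname{tl}_\theta B'+2r^2/\theta\bigr).\tag{11}$$
It is enough to bound $\|\Pi^\perp(B-B')\Pi'^\perp\|_1$ by the last bracket. Let $B_>$ be the part of $B$ above $\theta$. Both $\Pi^\perp B_>$ and $B_>\Pi'^\perp$ have Frobenius norm at most $r+(\theta\operatorname{tl}_\theta B')^{1/2}$. Since $B_>=B_>B_>^\dagger B_>$, we get
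$$\|\Pi^\perp B_>\Pi'^\perp\|_1\le2r^2/\theta+2\operatorname{tl}_\theta B'.$$
Adding the two tails proves (11).

Let $Y_t=Y\mathbf 1\{|Y|>C\sqrt{\rho t}\}$. For large $C$, (T2) with $p=t+1$ gives $\mathbb EY_t^2\preceq\rho q^{-3t}I$. For $j\ge0$, let $t_j$ be the least $t$ exceeding $j$, and set
$$a_j(B)=\#\{i:\sigma_i(B)>2^j\}+2^{-j}\Bigl(\sqrt{t_j}\operatorname{tl}_{2^j\sqrt{t_j}}B+\sum_t\sqrt t\operatorname{tl}_{2^j\sqrt t}(I_tB)+A\mu\Bigr).$$
In $\sum_ja_j$, a singular value $\sigma$ of $B$ contributes at most $C\log(1+\sigma)$. One of $I_tB$ contributes at most $2t\min(1,\sigma/\sqrt t)$. Hence $\sum_ja_j\le CA\mu$ on $\mathcal C$.

On any subset of Frobenius diameter at most $r$ where $a_j\le h$, we claim that
$$\mathbb E\sup\langle Y,B\rangle\le C\sqrt\rho\,(2^jh+2^{-j}r^2).\tag{12}$$
Fix $B'$ in the subset and decompose
$$Y=(Y-Y_{t_j})+\sum_{t\ge t_j}I_t(Y_{t_j}-Y_t)+\Bigl[\Bigl(I-\sum_{t\ge t_j}I_t\Bigr)Y_{t_j}+\sum_{t\ge t_j}I_tY_t\Bigr].$$
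We treat the three terms separately.

- For the first, apply (11) with $\theta=2^j\sqrt{t_j}$. Its projectors have rank at most $h$, so the two Frobenius norms have second moment at most $\rho h$.
- For the $t$th summand of the second, apply (11) to $I_tB,I_tB'$ with $\theta=2^j\sqrt t$. The projector ranks sum to at most $A\mu$, so the squared Frobenius norms have total expectation at most $2\rho A\mu2^{-j}$. Also $\sum_t\|I_t(B-B')\|_F^2\le r^2$.
- The third has expected squared Frobenius norm at most $\rho\mu2^{-j}$, since $\operatorname{rank}I_t\le\mu q^{2t}$.

Cauchy–Schwarz and $2r\sqrt h\le2^jh+2^{-j}r^2$ give (12).

Let $j_*=\lceil2A\mu\rceil$, so that $\|B\|_F\le e^{V(B)}\le2^{j_*}$. For a large constant $b$, partition $\mathcal C$ by the sequence $(\lfloor a_j/b\rfloor)_{j\le j_*}$. Its sum is at most $CA\mu/b$. The number of classes is therefore at most $\exp(CA\mu\,b^{-1}\log b)\le e^{\epsilon\mu/2}$. On one class put
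$$h_j=\sum_{i=0}^{j_*}b(\lfloor a_i/b\rfloor+1)2^{-|i-j|},\qquad r_j=2^j\sqrt{h_j}.$$
Then $h_j\ge a_j$, consecutive $h_j$ differ by a factor of at most two, $\sum h_j\le CAb\mu$, and $r_j\ge\sqrt\mu$.

The class has diameter at most $2r_{j_*}$. By (12), (T1) and (10), a part of diameter at most $2r_j$ splits into at most $e^{C\rho h_j}$ parts of diameter at most $2r_{j-1}$. Descending to $j=0$ gives at most $e^{C\rho Ab\mu}$ parts, each with expected supremum at most $C\sqrt\rho Ab\mu$. One more application of (T1), with $r=\sqrt\mu$, finishes the proof. ∎

#### 5.3.2 Covering linear images of $\mathcal N$

Call a linear map $\mathcal L$ from $\mathbb R^{n\times n}$ to a Euclidean space *admissible* if
$$\|\mathcal L|_{\mathcal V}\|_F^2\le\rho\quad\text{and}\quad\max_i\|\mathcal LQ_i\|\le(\log n)^{-1/2}.$$
By balance, $M\mapsto HM$ and $M\mapsto MH$ are admissible whenever $\|H\|_F\le1$.

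**Lemma 3.** *Fix $\epsilon>0$, and take $m_0,C_1$ large and $\rho_0$ small. Suppose that $m_0\le m\le100n$ and that H($\mu$) holds for all $\mu>m$. For every admissible $\mathcal L$, there are at most $e^{\epsilon m}$ deterministic sets, each of diameter at most $\epsilon$ and Gaussian width at most $\epsilon\sqrt m$, which cover $\mathcal L\mathcal N/\theta_m$ with probability at least $1-e^{-20m}$.*

*Proof. Step 1: a weight.* Let $W$ be a positive definite $2n\times2n$ matrix with $W^2\succeq I/(4n)$ and $\operatorname{tr}W^2\le1$. Let $Z$ be a centered Gaussian matrix with
$$\mathbb E\langle Z,M\rangle^2=\|\mathcal LPM\|^2+\|W\widehat{PM}\|_F^2 .$$
Then $\mathbb E\|Z\|_F^2\le2C_0^2\rho$. Let $Y$ be the symmetric solution of $WY+YW=\hat Z$. We have $\langle Y,W\hat M\rangle=\langle Z,M\rangle$. Since $\operatorname{tr}(WYWY)\ge0$, we also have $\|WY\|_F\le\|Z\|_F$. Consequently
$$W^2\mapsto\frac I{4n}+\frac{\mathbb E[WY^2W]}{4C_0^2\rho}$$
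maps the compact convex set of allowed $W^2$ continuously to itself. Choose a fixed point by Brouwer's theorem. It satisfies $\mathbb EY^2\preceq4C_0^2\rho I$. Work in an eigenbasis of $W$ with decreasing eigenvalues, so that $W_{ii}\le i^{-1/2}$.

Put $B_\mu=B_\mu(M)=\sqrt\mu\,W\hat M/\theta_\mu$. The set $W\hat{\mathcal K}$ has width at most $C$. By (T1), we can partition $\mathcal V+\mathcal K$ according to $(I-P)M$ into at most $\exp(C/\theta_\mu^2)$ parts, on each of which the matrices $B_\mu$ satisfy (10). For $\mu=O(n)$ this exponent is $O(\mu/C_1^2)$. So for such $\mu$ and any constant $A$, the conclusion of Lemma 2 holds for
$$\{B_\mu(M):M\in\mathcal V+\mathcal K,\ \Psi_\mu(B_\mu(M))\le A\mu\}.\tag{13}$$

*Step 2: bounding $\Psi_\mu$.* Let $d$ be a large power of two, $b=q^d$ and $\eta=b^{-1-\gamma}$. Then $B_\mu=\eta B_{b\mu}$. For an absolute constant $A_0$ fixed below, let $\mathcal E_\mu$ be the event that
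$$\Psi_\mu(\eta B_\mu(M))\le A_0\mu\quad\text{for all }M\in\mathcal N.$$
For $\mu\ge100n$ all $I_t$ vanish, and (9) and (T3) give $V(B_\mu)\le2\mu$. Thus $\mathcal E_\mu$ holds surely in that range.

Let $m<\mu<100n$. For $t\ge2d$ we have $I_t^\mu\preceq I_{t/2}^{b\mu}+I_t^{b\mu}$, and for smaller $t$ we use $\operatorname{rk}\le2V$. This gives $\Psi_\mu\le Cd\,\Psi_{b\mu}$. So on $\mathcal E_{b\mu}$, every $B_\mu(M)$ with $M\in\mathcal N$ lies in (13) with $A=CdA_0b$. Choose $d$ so large that $\eta A\le1$.

Split (13) into at most $e^{c_2\mu/4}$ cells by Lemma 2, and fix a point $B'$ in each. Let $B=B_\mu(M)$, with $M\in\mathcal N$, lie in the cell of $B'$. Since $\sigma\le\min(1,\sigma)+\sigma^2$,
$$\Psi_\mu(\eta(B-B'))\le2\eta\bigl(\Psi_\mu(B-B')+\|B-B'\|_F^2\bigr)\le12\mu.\tag{14}$$
We now define two projectors $\Pi$ of rank at most $\mu$ from $B'$. For each, let $\Pi'$ project onto the row space of $\Pi W$. By H($\mu$), outside an event of probability $e^{-c_2\mu}$,
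$$\Pi B=(\sqrt\mu\,\Pi W)(\Pi'\hat M/\theta_\mu),\qquad V(\Pi'\hat M/\theta_\mu)\le\mu.\tag{15}$$

First, let $\Pi$ project onto the top $\min(\mu,2n)$ left singular vectors of $B'$. By (15) and (T3),
$$V(\Pi B)\le\mu+\sum_{i\le\mu}\log\sqrt{\mu/i}\le2\mu .$$
Hence $V(\Pi B')\le4\mu$. The remaining singular values of $B'$ are then at most $e^4$, so their sum is at most $CA\mu$. Therefore $V(\eta B')\le C\mu$.

Second, collect the left singular vectors of the matrices $I_tB'$ with singular value above $5\sqrt t$. Keep all of them, or $\mu$ of them if there are more. Let $\Pi$ project onto their span, and let $k_t$ count those kept from block $t$. By Weyl's inequality, $I_t\Pi B$ has at least
$$k_t'=k_t-\|I_t(B-B')\|_F^2/(16t)$$
singular values of size at least one. Since $\|\sqrt\mu I_tW\|\le e^{-8t}$, the matrix $\Pi'\hat M/\theta_\mu$ has at least $k_t'$ singular values of size at least $e^{8t}$. As $t$ is dyadic, (15) gives $4\sum_ttk_t'\le\mu$. Hence $\sum_ttk_t\le\mu/2$. In particular no vector was discarded, and
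$$\sum_tt\operatorname{rk}(\eta I_tB'/\sqrt t)\le\mu/2+5\eta A\mu\le6\mu .$$

These two estimates and (14) give $\Psi_\mu(\eta B)\le A_0\mu$ for an absolute $A_0$. Thus $\mathbb P(\mathcal E_{b\mu}\setminus\mathcal E_\mu)\le2e^{-3c_2\mu/4}$. Summing over $\mu,b\mu,b^2\mu,\dots$ yields $\mathbb P(\mathcal E_\mu^c)\le e^{-c_2\mu/2}$.

*Step 3: the cover.* Take $\mu=\lceil40m/c_2\rceil$. On $\mathcal E_\mu$, concavity puts $B_\mu(\mathcal N)$ in (13) with $A=A_0/\eta$. Apply Lemma 2 with a small $\epsilon'$. On each cell,
$$\mathbb E\sup\langle Z,M\rangle\le\epsilon'\sqrt\mu\,\theta_\mu\le\epsilon'\sqrt m\,\theta_m .$$
By Sudakov–Fernique, this also bounds the width of the image of the cell under $\mathcal LP$. The set $\mathcal L\mathcal K$ has width at most $C$, which is at most $\epsilon'\sqrt m\,\theta_m$ for large $C_1$. Finally, (T1) splits each scaled image into at most $\exp(C\epsilon'^2m/\epsilon^2)$ sets of diameter at most $\epsilon$. ∎

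#### 5.3.3 The induction step

We need two observations. First, for any fixed matrix $H$ and vector $y$,
$$\mathbb Ee^{-\|Hg-y\|^2/2}\le\det(I+H^TH)^{-1/2}.$$
If $\operatorname{rank}H\le m$ and $V(H)\ge m/4$, the singular values above $1/20$ contribute at least $m/5$ to $V(H)$. Hence $\log\det(I+H^TH)\ge cm$. So for an absolute $c_1\in(0,1)$,
$$\mathbb P\{\|Hg-y\|\le c_1\sqrt m\}\le e^{-c_1m}.\tag{16}$$
We set $c_2=c_1/8$.

Second, let $\mathcal F(u)$, $u\in\mathbb R^n$, be jointly measurable events in $g$, each of probability at most $p$. Let $\zeta$ be an independent standard Gaussian vector. By Markov's inequality, $\mathbb P_\zeta\{g\in\mathcal F(\zeta)\}\le\sqrt p$ outside a set of $g$ of probability $\sqrt p$. For such $g$, a change of measure and Cauchy–Schwarz give
$$\mathbb P_\zeta\{g\in\mathcal F(h+\zeta)\}\le e^{\|h\|^2/2}p^{1/4}\quad\text{for every }h.\tag{17}$$
In particular, $h$ may depend on $g$.

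**Lemma 4.** *H($m$) holds for all $m\ge m_0$.*

*Proof.* Let $m_0\le m<100n$ and assume H($\mu$) for $\mu>m$. Use Lemma 3 with a small absolute $\epsilon$, and put $\mathcal N'=\mathcal N/\theta_m$. For large $C_1$, all $M\in\mathcal N'$ have $\|Mg\|\le\epsilon\sqrt m$.

Fix a projector $\Pi$ on $\mathbb R^n$ of rank at most $m$, and a matrix $H=\Pi H$ with $V(H)\ge m/4$. Write $M^\circ=\Pi M-H$. We first show that
$$\mathbb P\{\exists M\in\mathcal N':\|M^\circ\|_F\le\epsilon\sqrt m\}\le3e^{-c_1m/4}.\tag{18}$$

*Replacing $g$ by a short vector.* Fix $u$ with $\|\Pi u\|\le5\sqrt m$, and apply Lemma 3 to $M\mapsto M^T\Pi u/(5\sqrt m)$. In each covering set, use a Gaussian tail bound at one point and Gaussian concentration for the increments from that point. A union bound shows that, with failure probability at most $2e^{-20m}$,
$$\langle u,M^\circ g\rangle\le C_2\sqrt m\,\|M^{\circ T}u\|+C\epsilon m\quad\text{for all }M\in\mathcal N'.\tag{19}$$
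Here $C_2$ is absolute. Apply (17) to these failure events, taking $\mathcal F(u)$ empty for other $u$.

Fix a nonexceptional $g$, a matrix $M$ as in (18), and $\|h\|\le\sqrt m$. With positive probability over $\zeta$, we have $\|\Pi\zeta\|\le4\sqrt m$ and $\|M^{\circ T}\zeta\|\le4\epsilon\sqrt m$, and (19) holds at both $h+\zeta$ and $h-\zeta$. Averaging these two inequalities gives (19) at $u=h$, with a larger $C$. Equivalently,
$$\max_{\|h\|\le\sqrt m}\ \min_{\|v\|\le C_2\sqrt m}\langle h,M^\circ(g-v)\rangle\le C\epsilon m .$$
By the minimax theorem, there is a vector $v$ with
$$\|v\|\le C_2\sqrt m,\qquad\|M^\circ(g-v)\|\le C\epsilon\sqrt m.\tag{20}$$

*Excluding cancellation.* Let $\tau=\sqrt{c_1/8}/C_2$. Call $u$ good if $M\mapsto\Pi Mu/(C_3\sqrt m)$ is admissible. For a large absolute $C_3$ and any $\|h\|\le\sqrt m$, the vector $h+\zeta$ is good with probability at least $3/4$. The condition on $\mathcal V$ follows from balance and Markov's inequality. The condition on the $Q_i$ follows from the Gaussian concentration bound
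$$\max_i\|\Pi Q_i(h+\zeta)\|\le C(\sqrt m+\sqrt{\log n})/\log n .$$

For a fixed good $u$, apply Lemma 3, and then (16) at one point of each covering set. With failure probability at most $e^{-c_1m/2}$,
$$\|\tau Hg+M^\circ u\|\ge(\tau c_1-C_3\epsilon)\sqrt m\quad\text{for all }M\in\mathcal N'.\tag{21}$$
Apply (17) again, with empty events for $u$ that are not good. At $h=\tau v$ its right side is at most $e^{-c_1m/16}$. Hence some $u=\tau v+\zeta$ satisfies both (21) and $\|M^\circ\zeta\|\le4\epsilon\sqrt m$. But
$$\tau Hg+M^\circ u=\tau\Pi Mg-\tau M^\circ(g-v)+M^\circ\zeta$$
has norm at most $C\epsilon\sqrt m$ by (20). For small $\epsilon$ this contradicts (21). Adding the two exceptional probabilities proves (18).

*Completing the step.* Cover $\Pi\mathcal N'$ by Lemma 3. If $V(\Pi M)>m/3$, then any $H=\Pi H$ within Frobenius distance $\epsilon\sqrt m$ of $\Pi M$ has $V(H)\ge m/4$. So (18) gives
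$$\mathbb P\{\exists M\in\mathcal N':V(\Pi M)>m/3\}\le4e^{(\epsilon-c_1/4)m}.\tag{22}$$
Next cover $\mathcal N'\Pi$. If $M\Pi$ is within $\epsilon\sqrt m$ of $H=H\Pi$, and $\Pi_H$ projects onto $\operatorname{ran}H$, then $V(M\Pi)\le V(\Pi_HM)+\epsilon m$. By (22),
$$\mathbb P\{\exists M\in\mathcal N':V(M\Pi)>m/2\}\le5e^{(2\epsilon-c_1/4)m}.$$
For a projector $\Pi$ on $\mathbb R^{2n}$ of rank at most $m$, we have $V(\Pi\hat M)\le V(\Pi_1M)+V(M\Pi_2)$. Here $\Pi_1,\Pi_2$ project onto the row spaces of the two column blocks of $\Pi$. This proves H($m$). ∎

#### 5.3.4 From fixed projectors to singular values

Let $\mathcal C_k$ be the deterministic set of $M\in\mathcal V+\mathcal K$ with $\sigma_i(M)\le\bar\sigma_i$ for all $i$ and $\sigma_k(M)=\bar\sigma_k$. Note that $\bar\sigma_i=\bar\sigma_k(k/i)^{1/2+\beta}$. Fix a large constant $k_0\ge m_0$. For $M\in\mathcal C_k$, balance gives
$$\bar\sigma_k\le\|M\|\le\sqrt\rho\,\|PM\|_F+1\le C\sqrt\rho\,k\bar\sigma_k+1 .$$
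So $\mathcal C_k$ is empty for $k<k_0$, once $C_1$ is large and $\rho_0$ is small.

Let $k\ge k_0$. Let $M_b$ be the truncation of $M\in\mathcal C_k$ to its top $bk$ singular values. For a large constant $b$, we have $\|P(M-M_b)\|_F\le\sqrt k\,\bar\sigma_k/32$. If $\Xi$ is a standard Gaussian matrix, then balance of $\operatorname{ran}P^*$ and (T2) give $\mathbb E\sigma_i(P^*\Xi)\le C\sqrt{\rho\log(en/i)}$. The set of all $PM_b$ therefore has width at most
$$\sum_{i\le\min(bk,n)}\bar\sigma_i\,\mathbb E\sigma_i(P^*\Xi)\le Ck\bar\sigma_k\sqrt{\rho\log(en/k)} .$$

The set $\mathcal K$ has an operator-norm $r$-net of size at most $e^{C/r^2}$. For $r\ge1/\log n$ the zero matrix suffices. For smaller $r$ use Maurey's method: by symmetrization and (T2), every point of $\mathcal K$ is within $C/\sqrt{l\log n}$ of one of the at most $(2n^3)^l$ averages of $l$ signed generators.

With (T1), these bounds split $\mathcal C_k$ into at most $\exp(C(\rho+C_1^{-2})k\log(en/k))$ cells. Within a cell, every difference is a sum of a matrix of Frobenius norm at most $\sqrt k\,\bar\sigma_k/8$ and one of operator norm at most $\bar\sigma_k/4$.

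Let $\Pi$ project onto the top $k$ left singular vectors of one member of a cell. For every member $M$, the matrix $\Pi M$ has at least $3k/4$ singular values of size at least $\bar\sigma_k/2$. With $m=\lfloor k(1+\frac\gamma2\log\frac nk)\rfloor$, this gives
$$V(\Pi M/\theta_m)\ge\tfrac{3k}4\log\bigl(50(n/k)^\gamma\bigr)>m .$$
By H($m$) and a union bound over cells, $\mathcal N$ meets $\mathcal C_k$ with probability at most $(en/k)^{-c_2\gamma k/8}$. For large $k_0$ and $n\ge k_0^2$, the sum over $k_0\le k\le n$ is at most $n^{-\alpha}$. This proves (a).

For (b), return to $\mathbb M$ and let $\sigma$ be the $k$th smallest singular value. Let $M$ be a standard Gaussian combination of an orthonormal basis of the corresponding $k$-dimensional subspace, on which $\|Mg\|\le\sigma\|M\|_F$. Then $\mathbb E\|M\|_F^2=k$, and (T2) gives $\mathbb E\|M\|_4^4\le C\rho k$. For $l=\lfloor ck/\rho\rfloor\ge1$, Cauchy–Schwarz bounds $\mathbb E\sum_{i\le l}\sigma_i(M)^2$ by $k/2$. By (a) and homogeneity, the remaining terms have expectation at most $C(L/l)^{2\beta}\sigma^2k$. Hence $\sigma\ge c(l/L)^\beta$. ∎

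### 5.4 Proof of Theorem 1

Put $\lambda=\log L$ and $\rho=c_\alpha(1+\lambda/R)^{-1}$, with $c_\alpha$ small. The constants $C$ below may depend on $\alpha$ but not on $c_\alpha$. By choosing $C_\alpha$ last, we may assume that $s\le\rho L$, that $L$ is as large as needed, and that $\rho\ge\lambda^{-2}$. We use Proposition 2 with $\beta=1/200$ and exponent $\alpha+1$.

We seek $B\in\mathbb C^{L\times s}$, depending only on $g$, such that $\Delta=E-G^*B$ has small inner products with the $T_i$ and $Q_z$. We first achieve this in a weighted average. Let
$$\mathcal W=\Bigl\{w\in[0,\lambda^8]^\Omega:\sum_zw_z\le\rho L\Bigr\},\qquad S_w=\lambda^8TT^*+\sum_zw_zQ_z\langle Q_z,\cdot\rangle .$$

**Lemma 5.** *For each $w\in\mathcal W$ there is a polynomial map $g\mapsto B$ such that $\Delta=E-G^*B$ has the following properties.*

*(a) For each $A\in\{T_i\}\cup\{Q_z\}$, the variable $\|\Delta^*A\|^2$ is within $L^{-1/8}$ of its mean with probability at least $1-L^{-\alpha-6}$.*

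*(b) $\mathbb E\operatorname{tr}\Delta^*S_w\Delta\le C\rho^2L$.*

The next three subsections prove this lemma.

#### 5.4.1 Choice of the certificate

Write $S=S_w$ and $S'=\min(S,2)$, in the sense of functional calculus. By Lemma 1, $\|S\|\le C\lambda^8$. Also
$$S'\preceq2PS'P^*+2(I-P)S'(I-P)^*\preceq4PP^*+2\sum_zw_zQ_z\langle Q_z,\cdot\rangle,$$
so $S'$ is $C\rho$-balanced. For $t\in[1,2]$, the projector $J=\mathbf 1\{S>t\}$ satisfies
$$J\preceq S',\qquad S\preceq C\lambda^8J+S'.\tag{23}$$

We approximate $J$ by a banded operator. Conjugation by the unitary $\sqrt L\,U(y/L)$ multiplies the coordinates of a matrix by a character $\chi_y$ of $\mathbb Z_L^2$, and every character arises this way. Let $A_y,S_y,J_y$ denote the conjugated objects. With $b=\lceil\lambda^{400}\rceil$, draw $y$ from the Fejér distribution for which
$$\mathbb E\chi_y(u)=(1-|u_1|/b)_+(1-|u_2|/b)_+ .$$
Then $\tilde J=\mathbb E_yJ_y$ is $C\rho$-balanced, $0\preceq\tilde J\preceq I$, and $\tilde J_{uu'}=0$ for $|u-u'|\ge b$.

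By (8), $\mathbb E_y\|A_y-\chi_y(u_A)A\|_F^2\le Cb^{-1/2}$ for each $A\in\{T_i\}\cup\{Q_z\}$. Summing over the rank-one terms of $S$ gives $\mathbb E_y\|S-S_y\|_1\le C\lambda^8Lb^{-1/4}$. Hence $\mathbb E_y\|S-S_y\|_F\le C\lambda^8\sqrt L\,b^{-1/8}$.

Let $(s_i,v_i)$ and $(s_j,v_j')$ be the eigenpairs of $S$ and $S_y$. At most $CL$ eigenvalues exceed one, so
$$\int_1^2\|J-J_y\|_F^2\,dt\le\sum_{\max(s_i,s_j)>1}|\langle v_i,v_j'\rangle|^2|s_i-s_j|\le C\sqrt L\,\|S-S_y\|_F .$$
We can therefore fix $t$ with
$$\|\tilde J-J\|_F^2\le CL\lambda^{-42}.\tag{24}$$

Let $\Lambda=C\sqrt\lambda$ with $C$ large, and let $n=\lceil\lambda^{3/4}\rceil$. Let $h(v)$ be the Chebyshev polynomial of degree $n$ evaluated at $1+2(\lambda^{-1/4}-v)/\Lambda^2$, normalized so that $h(0)=1$. Its coefficients are at most $C^n$, and
$$|h|\le1\ \text{ on }[0,\Lambda^2],\qquad|h|\le2e^{-c\lambda^{1/8}}\ \text{ on }[\lambda^{-1/4},\Lambda^2].$$
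On $[-\Lambda,\Lambda]$, the odd polynomial $\psi(v)=(1-h(v^2))/v$ satisfies $|\psi(v)|\le2/|v|$. Markov's polynomial inequality also gives $|\psi|\le C\lambda$ and $|\psi'|\le C\lambda^2$ there.

Let $\psi$ act on singular values, and put $e=E-G^*GE$. For a self-adjoint operator $H$ on $\mathbb M$, define
$$B(H)=GE+\psi(GH)He,\qquad\Delta(H)=E-G^*B(H)=h(G^*GH^2)\,e .$$
The certificate of Lemma 5 is $B(\tilde J)$.

#### 5.4.2 Proof of Lemma 5(a)

In the coordinate basis, both $\tilde J$ and $EE^*$ have absolute row and column sums at most $\lambda^C$, and total absolute sum at most $\lambda^CL$. For $\tilde J$ this follows from bandedness, positivity and $\operatorname{tr}\tilde J\le CL$. For $EE^*$ it follows from Lemma 1, because $E$ has entries $\ell_j(u/L)$.

The variable $\|\Delta^*A\|^2$ is a combination, with total coefficient at most $C^n$, of a constant and words
$$\langle A',(G^*G)H_1(G^*G)\cdots H_{p-1}(G^*G)A''\rangle,\qquad1\le p\le2n+2 .$$
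Each $H_i$ obeys the same summability bounds. By (8), $A'$ and $A''$ have absolute coordinate sum at most $\lambda^C$. The entry $(G^*G)_{uu'}$ is the quadratic form in $g$ of $L^{-1}$ times the time-frequency shift by $u'-u$, up to a phase.

Expand the variance of a word by Wick's formula. There are at most $(4p)^{2p}$ pairings. Each groups the $2p$ quadratic forms into cycles, and at least one cycle meets both copies of the word.

A cycle of length $l$ contributes a trace of modulus at most $L^{1-l}$. This trace vanishes unless the shifts in the cycle sum to zero, after some are reflected by transposition or conjugation. The constraint determines any one index of the cycle from its other indices.

Suppose there are $k$ cycles. Regard them as vertices, and the $2p-2$ factors $H_i$ as edges. This graph is connected, so it has a rooted spanning tree. Summing over the edges outside the tree and the four end vectors costs at most $(\lambda^CL)^{2p-1-k}\lambda^{C}$. Sum over the tree edges from the leaves upward. The constraint at the child fixes one index of the edge, and summing over the other costs at most $\lambda^C$. The pairing therefore contributes at most
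$$L^{k-2p}\,L^{2p-1-k}\,\lambda^{Cp}=L^{-1}\lambda^{Cp}.$$

Since $n\log\lambda=o(\log L)$, we obtain $\operatorname{Var}\|\Delta^*A\|^2\le L^{-1+o(1)}$. Now (T4), with a large fixed exponent, and Markov's inequality give (a). ∎

#### 5.4.3 Proof of Lemma 5(b)

With probability at least $3/4$, Proposition 2(b) holds on $\operatorname{ran}J$ and all of the following hold:
$$\|GE\|,\ \|GJ\|,\ \|G\tilde J\|,\ \|GS'^{1/2}\|\le\Lambda,\qquad\|GS'^{1/2}\|_8^8\le C\rho L,\tag{25}$$
$$\|G(\tilde J-J)\|_F^2\le CL\lambda^{-42},\qquad\|S'^{1/2}e\|_F^2\le C\rho^2L,\qquad\|Je\|_4^4\le C\rho^3L.\tag{26}$$
By Markov's inequality it suffices to check these bounds in expectation. Those in (25) follow from balance and (T2). The first in (26) follows from (24) and $\mathbb EG^*G=I$.

For the second, let $E_j$ be the columns of $E$, and note that $EE^*$ is $C\rho$-balanced. For any matrix $A$,
$$\mathbb E\|e^*A\|^2=\sum_j\operatorname{Var}\langle Ag,E_jg\rangle\le2\sum_j\|A^*E_j\|_F^2\le C\rho\|A\|_F^2 .$$
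Now use $\operatorname{tr}S'\le C\rho L$.

For the third, let $A_i$ be an orthonormal basis of $\operatorname{ran}J$, and let $g'$ be an independent copy of $g$. Jensen's inequality and a rotation of $(g,g')$ give $\mathbb E\|Je\|_4^4\le16\,\mathbb E\|Z\|_4^4$, where $Z_{ij}=\langle A_ig,E_jg'\rangle$. We apply (T2) conditionally on $g'$.

On one side, $\mathbb E_gZ^*Z\preceq C\rho\,(G'E)^*G'E$, where $G'M=Mg'$, and $\mathbb E\|G'E\|_4^4\le C\rho L$. On the other,
$$(\mathbb E_gZZ^*)_{ii'}=g'^T\Bigl(\sum_jE_j^*A_{i'}A_i^*E_j\Bigr)g' .$$
The mean of this matrix lies between $0$ and $C\rho I$, and its size is at most $C\rho L$. By Cauchy–Schwarz, $M\mapsto\sum_jE_j^*ME_j$ has norm at most $C\rho$ on $\mathbb M$. So the variances of the entries sum to at most
$$C\rho^2\sum_{i,i'}\|A_{i'}A_i^*\|_F^2\le C\rho^4L .$$
Both terms in (T2) thus have expectation at most $C\rho^3L$, which proves (26).

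On this event, Proposition 2(b) and $|\psi(v)|\le2/|v|$ give $\|\psi(GJ)\|_8^8\le C\rho L$. By Hölder's inequality,
$$\|S'^{1/2}\Delta(J)\|_F\le\|S'^{1/2}e\|_F+\|GS'^{1/2}\|_8\,\|\psi(GJ)\|_8\,\|Je\|_4\le C\rho\sqrt L .$$
Next, $J\Delta(J)=h(JG^*GJ)Je$ and $\|Je\|\le C\lambda$. At most $C\rho L\lambda^{-25}$ singular values of $G$ on $\operatorname{ran}J$ lie below $\lambda^{-1/8}$. Hence $\|J\Delta(J)\|_F^2\le C\rho L\lambda^{-23}$. By (23),
$$\|S^{1/2}\Delta(J)\|_F^2\le C\rho^2L .$$

It remains to replace $J$ by $\tilde J$. A Lipschitz function of Hermitian matrices is Lipschitz in Frobenius norm with the same constant. Applying this to the Hermitian dilations of $GJ$ and $G\tilde J$ gives
$$\|B(\tilde J)-B(J)\|_F\le C\lambda^3\bigl(\|G(\tilde J-J)\|_F+\|\tilde J-J\|_F\bigr)\le C\sqrt L\,\lambda^{-18}.$$
Also $\|S^{1/2}G^*\|\le C\lambda^4\Lambda$. So on our event $\Delta=\Delta(\tilde J)$ satisfies $\operatorname{tr}\Delta^*S\Delta\le C\rho^2L$. By (a), this trace is within $C\lambda^8L^{7/8}$ of its mean with probability at least $3/4$. The two events intersect, and (b) follows. ∎

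#### 5.4.4 From weighted averages to all shifts

To each certificate of Lemma 5 associate the deterministic numbers
$$y_0=\lambda^8\,\mathbb E\|T^*\Delta\|_F^2,\qquad y_z=\mathbb E\|\Delta^*Q_z\|^2 .$$
For each $w\in\mathcal W$, some certificate has $y_0+\sum_zw_zy_z\le C\rho^2L$. By the minimax and Carathéodory theorems, one convex combination $\bar y$ of at most $|\Omega|+2$ such vectors satisfies this bound for all $w\in\mathcal W$, after doubling $C$. In particular, at most $\rho L\lambda^{-8}$ points $z$ have $\bar y_z>2C\rho$. Call these points exceptional.

Let $B$ be the same convex combination of the certificates, and put $\Delta=E-G^*B$. By convexity, Lemma 5(a) and a union bound, with probability at least $1-L^{-\alpha-1}$,
$$\|P^*\Delta\|_F^2\le CL\lambda^{-8},\qquad\|\Delta^*Q_z\|^2\le C\rho\quad\text{for nonexceptional }z.$$

Let $\Pi$ be the orthogonal projector in $\mathbb C^s$ onto the span of the exceptional vectors $\Delta^*Q_z$ and the right singular vectors of $P^*\Delta$ with singular value above one. Its rank is at most $CL\lambda^{-8}$. Put
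$$\tilde E=E\Pi+P^*\Delta\Pi^\perp,\qquad v_z=\Pi^\perp\Delta^*Q_z .$$
Then $\operatorname{ran}\tilde E\subset\operatorname{ran}P^*$, and
$$\|\tilde E\|\le C,\qquad\|\tilde E\|_F^2\le CL\lambda^{-8},\qquad\max_z\|v_z\|^2\le C\rho.\tag{27}$$

#### 5.4.5 Verifying the optimality condition

Apply Proposition 2 to $P$ and the matrices $c\sqrt L\,Q_z/\lambda$. With probability at least $1-L^{-\alpha-1}$, $G$ is injective on $\mathcal V$, and all $M_m$ as in (5) satisfy
$$\|M_m\|_{4/3}\le C\lambda L^{-1/4}\sum_z|d_{zm}| .$$
Since $GM_m=0$, we have $E^*M_m=\Delta^*M_m$. Therefore
$$E^*M_m=\tilde E^*M_m+\sum_zd_{zm}v_z .$$
The inequalities of Hölder and Minkowski now give
$$\Bigl|\sum_m\langle E\phi_m,M_m\rangle\Bigr|\le\Bigl[C\lambda L^{-1/4}\Bigl(\sum_m\|\tilde E\phi_m\|_4^2\Bigr)^{1/2}+\max_z\|\Phi^*v_z\|\Bigr]\sum_z\|d_z\|.\tag{28}$$

Condition on $g$. Let $\Xi$ be an $s\times R$ standard Gaussian matrix, real or complex as appropriate, whose normalized rows form $\Phi$. Then $\mathbb E[\Xi\mid\Phi]$ is a multiple of $\Phi$ by a factor of at least $c\sqrt R$. Let $f$ be a seminorm with Frobenius Lipschitz constant $l$. Jensen's inequality for moments of order $\lambda$ and Gaussian concentration give
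$$f(\Phi)\le CR^{-1/2}\bigl(\mathbb Ef(\Xi)+l\sqrt\lambda\bigr)$$
with probability at least $1-L^{-\alpha-4}$.

For the first seminorm in (28), (27) and (T2) give $\mathbb Ef(\Xi)\le C\sqrt R\,L^{1/4}\lambda^{-2}$ and $l\le C$. For $f(\Phi)=\|\Phi^*v_z\|$, we have $\mathbb Ef(\Xi)\le C\sqrt{R\rho}$ and $l\le C\sqrt\rho$. After a union bound over $\Omega$, the bracket in (28) is at most
$$C/\lambda+C\sqrt{\rho(1+\lambda/R)}=C/\lambda+C\sqrt{c_\alpha}\le c_0 .$$
The failure probabilities sum to at most $L^{-\alpha}$. Proposition 1 completes the proof. ∎
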